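# OPTIMAL BROWNIAN SKELETONS FOR DIFFUSIONS WITH STATE-DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact Monte Carlo methods for killed diffusions represent a path by a finite skeleton joined by Brownian bridges. They first remove the diffusion coefficient by a change of variables, which is rarely possible in several dimensions. We determine, up to logarithmic factors, how accurate a skeleton can be without this step. We consider uniformly elliptic diffusions in any fixed dimension, with $C_b^\infty$ coefficients, and measure the error in the Wasserstein distance for the supremum norm on paths. If the diffusion matrix is not constant, the optimal error with $n$ Brownian bridges is $n^{-7/5}$, whereas no deterministic time grid does better than $n^{-1}$. If each bridge may be drawn in its own coordinates, subject to uniform derivative bounds, the optimal error is $n^{-5/2}$ whenever the metric of the diffusion is not flat. One explicit algorithm, with expected cost at most $n$, attains both optimal orders. The matching lower bounds hold for every law of the skeleton.

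*Keywords:* Monte Carlo; killed diffusion; Brownian bridge; Wasserstein distance; lower bound

2020 Mathematics Subject Classification: Primary 65C30; Secondary 65C05, 60J60

## 1. Introduction

Let $X$ be the $d$-dimensional diffusion

$$\mathrm dX_t=\mu(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad X_0=x_0,\quad 0\le t\le1,\tag{1}$$

and put $a=\sigma\sigma^\top$. Barrier option prices and survival probabilities have the form

$$\nu(D)=\mathrm E\big[F(X_1)\,\mathbf 1\{X_t\in D\text{ for all }t\le1\}\big].\tag{2}$$

They depend on the whole path, while a simulation returns finitely many numbers. The usual remedy is to generate a *skeleton*, that is, finitely many points between which the path is a Brownian bridge, and then to use what is known about Brownian bridges. We ask how close to $X$ a skeleton of given size can come.

### 1.1. Background

Casella and Roberts (2008) compared two skeletons for (2). The first is the continuous Euler scheme, whose bias for killed diffusions was analysed by Gobet (2000). The second comes from the exact algorithm of Beskos *et al.* (2006), and has no bias. Casella and Roberts observed that in several dimensions the second requires a unit diffusion matrix and a gradient drift, and they named stochastic volatility processes among the extensions to be sought. The first requirement is a geometric obstruction. A change of variables producing a unit diffusion matrix exists locally only if the Riemannian metric $a^{-1}$ is flat.

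The values of a general elliptic diffusion at prescribed times can now be sampled exactly (Blanchet and Zhang (2020)), and at finite expected cost (Blanchet *et al.* (2026)). Between these times, however, the path is a diffusion bridge, to which Brownian crossing formulae do not apply. Rejection sampling on path space, as in Chen *et al.* (2026), needs a proposal with the same diffusion matrix as the target.

Approximations computed from $n$ values of the driving Brownian motion have optimal uniform error of order $(n^{-1}\log n)^{1/2}$ (Müller-Gronbach (2002)). Cruzeiro *et al.* (2004) and Davie (2014) showed that faster convergence at grid points is possible if the coupling with $X$ may be chosen freely. For whole paths, Alfonsi *et al.* (2014) proved the Wasserstein bound $n^{-2/3+\epsilon}$ for the continuous Euler scheme in dimension one.

### 1.2. A new approach

We optimise over all skeletons. For smooth, uniformly elliptic coefficients with $a$ not constant, a deterministic grid has order at most one, even if the values on the grid are exact. With random times the optimal order is $7/5$. If the global change of variables of the exact algorithm is replaced by a separate, uniformly regular one for each bridge, the optimal order for a curved metric is $5/2$.

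The algorithm does not try to keep the covariance of the current bridge as close as possible to $a(X_t)$. It uses a noisier covariance, which is unbiased and changes rarely. The noise can be detected only by examining the path at very small scales, and at those scales it is cheap to remove in the supremum norm. The proof makes this precise by estimating the posterior mean of the noise as the path is revealed from coarse to fine.

Several ingredients are borrowed. The unbiased covariance is a randomised telescoping sum, as in McLeish (2011) and Rhee and Glynn (2015). Small changes of density are made by the composition method (Devroye (1986)). Coupling by successive midpoints goes back to Komlós *et al.* (1975).

Section 2 states the results. Section 3 describes the algorithm, Section 4 bounds its error, and Section 5 proves the lower bounds. Two lemmas of a standard kind are proved in the appendices.

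## 2. Theoretical framework

### 2.1. The model

We assume the following throughout.

(A1) The functions $\mu$ and $a$ are bounded, with bounded derivatives of all orders.

(A2) There is $\lambda>0$ such that $a(x)\ge\lambda\,\mathrm{Id}$ for all $x$.

Only the law of $X$ matters, so we take $\sigma=a^{1/2}$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$.

A skeleton $\mathcal S$ of size $|\mathcal S|=m$ consists of times $0=t_0<\dots<t_m=1$, points $y_0,\dots,y_m\in\mathbb R^d$, and one further datum for each interval. Given $\mathcal S$, its *interpolation* $Y$ passes through the points $(t_i,y_i)$ and has independent pieces. We consider two types.

* **Type 1.** The datum is a positive semidefinite matrix $c_i$. On $[t_{i-1},t_i]$, $Y$ is a Brownian bridge with diffusion matrix $c_i$.
* **Type 2.** The datum is a *chart*: a $C^4$ diffeomorphism $\Psi_i$ of $\mathbb R^d$ for which $(D\Psi_i)^{-1}$ and $D\Psi_i,\dots,D^4\Psi_i$ are bounded by a fixed constant $M$. On $[t_{i-1},t_i]$, $\Psi_i(Y)$ is a standard Brownian bridge.

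The law of $\mathcal S$ is arbitrary. In particular, nothing is required to be adapted to a filtration.

### 2.2. Main results

Set $\gamma_1=7/5$ and $\gamma_2=5/2$. We count as one operation an elementary real or matrix computation, a Gaussian or uniform draw, or an evaluation of a coefficient, a chart, an inverse chart, or one of their derivatives. Constants may depend on $d$, $x_0$, the coefficients, $M$, and the number $b$ below.

**Theorem 1.** *Assume (A1)–(A2). Let $j\in\{1,2\}$ and $b>0$, and let $M$ be sufficiently large if $j=2$. There is $C$ such that, for all large $n$, Algorithm 1 produces a skeleton of type $j$ whose expected size and expected number of operations are at most $n$, and whose interpolation can be coupled with $X$ so that*

$$\mathrm E\|X-Y\|\le r_n,\qquad \Pr(\|X-Y\|<r_n,\ Y_1=X_1)\ge1-n^{-b},\qquad r_n:=n^{-\gamma_j}(\log n)^C .$$

**Theorem 2.** *Assume (A1)–(A2), and consider one of the following cases.*

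(i) *The matrix $a$ is not constant, the skeletons are of type 1, and $\gamma=7/5$.*

(ii) *The matrix $a$ is not constant, the skeletons are of type 1 with deterministic times, and $\gamma=1$.*

(iii) *The curvature tensor of the metric $a^{-1}$ is not identically zero, the skeletons are of type 2 with any fixed $M$, and $\gamma=5/2$.*

*There are $c,C>0$ such that, for all large $n$, every such skeleton and every coupling with $X$ satisfy*

$$\Pr\big(|\mathcal S|>n\ \text{ or }\ \|X-Y\|>n^{-\gamma}(\log n)^{-C}\big)\ge c .$$

Let $e_n^{(j)}$ be the infimum of $\mathrm E\|X-Y\|$ over all skeletons of type $j$ with $\mathrm E|\mathcal S|\le n$ and all couplings.

**Corollary 1.** *Assume (A1)–(A2). For $j=1$, suppose that $a$ is not constant. For $j=2$, suppose that $a^{-1}$ is not flat and that $M$ is sufficiently large. Then, for some $C$ and all large $n$,*

$$n^{-\gamma_j}(\log n)^{-C}\le e_n^{(j)}\le n^{-\gamma_j}(\log n)^{C}.$$

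*Proof.* The upper bound is Theorem 1. If $\mathrm E|\mathcal S|\le n$ then $\Pr(|\mathcal S|>2n/c)\le c/2$, so the lower bound follows from Theorem 2 with $\lceil 2n/c\rceil$ in place of $n$. ∎

The skeleton of Theorem 1 serves all barriers at once. Put $D^{r}=\{x:\operatorname{dist}(x,D)<r\}$ and $D^{-r}=\{x:\operatorname{dist}(x,D^c)>r\}$. For every open $D$ and every measurable $F$ with values in $[0,1]$, the coupling gives

$$\nu(D^{-r_n})-n^{-b}\le \mathrm E\big[F(Y_1)\mathbf 1\{Y\text{ stays in }D\}\big]\le\nu(D^{r_n})+n^{-b}.$$

For $j=1$ and a half-space $D=\{x:e\cdot x<l\}$ containing $x_0$, the middle term is the mean of

$$F(y_m)\prod_{i=1}^m\Big(1-\exp\Big(-\frac{2(l-e\cdot y_{i-1})(l-e\cdot y_i)}{(t_i-t_{i-1})\,e\cdot c_ie}\Big)\Big)\mathbf 1\{y_i\in D\}.$$

This is the Rao–Blackwellised estimator of Casella and Roberts, evaluated on the new skeleton.

### 2.3. Preliminaries

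Let $q$ be a small negative power of $2$ and let $L=\log(1/q)$. We use three time scales $h,w,\delta$ and a target error $\eta=h^{\gamma_j}$.

| | $h$ | $w$ | $\delta$ | $\eta$ |
|---|---|---|---|---|
| $j=1$ | $q^5$ | $q^6$ | $q^8$ | $q^7$ |
| $j=2$ | $q^6$ | $q^{10}$ | $q^{10}$ | $q^{15}$ |

We write $U\lesssim V$, or $U=\tilde O(V)$, if $|U|\le L^CV$ for some constant $C$ and all small $q$. A quantity is *negligible* if it is $O(q^k)$ for every $k$, uniformly in the other variables. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We shall intersect polynomially many such events without comment.

A dyadic interval $I=[I^-,I^+]\subset[0,1]$ has length $|I|$, midpoint $I^\circ$ and parent $\hat I$. Dyadic intervals of length $h$ are called *stages*, and those of length $w$ are called *windows*. For $w\le|I|<h$ put

$$p_I=|I|/h,\qquad \beta_I=|I|^{j/2}/p_I,\qquad\beta=\max_I\beta_I .$$

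Thus $\beta=q^2$ if $j=1$, and $\beta=q^6$ if $j=2$. The scales are chosen to satisfy

$$\beta_I^2\sqrt{|I|}\le\eta,\qquad w^{j/2}\sqrt\delta\le\eta,\qquad w^{j/2}/\delta\le1/h.\tag{3}$$

They also satisfy

$$w^{3/2}\le\eta\le qw,\qquad \beta^2+w^{j/2}\le2\beta_I,\qquad\beta+\sqrt w\le2qw/h.\tag{4}$$

For a path $\omega$, define the normalised increment and midpoint displacement

$$v_I=\frac{\omega(I^+)-\omega(I^-)}{\sqrt{|I|}},\qquad\xi_I=\frac{2\omega(I^\circ)-\omega(I^-)-\omega(I^+)}{\sqrt{|I|}} .$$

The two halves of $I$ have normalised increments $(v_I\pm\xi_I)/\sqrt2$.

Let $g_c$ be the centred Gaussian density with covariance $c$, and let $g=g_{\mathrm{Id}}$. Let $f_t(x,\cdot)$ be the density of $(X_t-x)/\sqrt t$ when $X_0=x$. We use the classical bound $f_t(x,\xi)\le Ce^{-|\xi|^2/C}$ for $t\le1$ (Friedman (1964)), and a uniform version of the small-time expansion (compare Watanabe (1987)).

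**Lemma 1.** *There are polynomials $P_k(x,\cdot)$ of degree at most $3k$, with $P_0=1$, such that for every $K\ge0$ and $t\le1$ the function*

$$f_t^K(x,\xi)=g_{a(x)}(\xi)\sum_{k=0}^Kt^{k/2}P_k(x,\xi)$$

*satisfies $\sup_{x,\xi}|f_t-f^K_t|\le C_Kt^{(K+1)/2}$. The coefficients of $P_k$ are $C_b^\infty$ functions of $x$, computed from finitely many derivatives of $\mu$ and $a$ at $x$. The polynomial $P_1$ is $\mu\cdot a^{-1}\xi$ plus a term linear in $Da(x)$. All bounds depend only on $d$ and the bounds in (A1)–(A2).*

*Proof.* See Appendix A. ∎

For fixed $A$, the density $g_{a(x)}$ is bounded below by a power of $q$ on $\{|\xi|\le A\sqrt L\}$. Taking $K$ large in terms of $A$, we obtain on this set, for small $q$,

$$\big|f_t(x,\xi)/g_{a(x)}(\xi)-1-\sqrt t\,P_1(x,\xi)\big|\le wL^6,\qquad t\le w.\tag{5}$$

Now let $A$ tend to infinity slowly enough as $q\to0$. We find $R=R(q)$ with $R/\sqrt L\to\infty$ and $R/L\to0$ such that, for each fixed $C$ and small $q$, (5) holds for $|\xi|\le CR$. A ball of radius $CR$, with $C$ a large constant, is called the *bulk*. One choice of $R$ serves any family of diffusions with common bounds in (A1)–(A2).

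By the exponential martingale inequality and a union bound, for each fixed $c>0$, w.o.p.

$$|X_t-X_u|\le cR\max(|t-u|,w^3)^{1/2}\quad\text{for all }t,u.\tag{6}$$

### 2.4. Midpoints of diffusion bridges

Let $|I|=s\le w$, and condition on $X_{I^-}=x$ and $X_{I^+}=y$. Write

$$v=\frac{y-x}{\sqrt s},\qquad z=\frac{x+y}2+\frac{\sqrt s}2\,\xi,\qquad u_\pm=\frac{v\pm\xi}{\sqrt2}.$$

The conditional density of $\xi_I(X)$ is

$$m_s(\xi\mid x,y)=f_{s/2}(x,u_+)\,f_{s/2}(z,u_-)\big/f_s(x,v).$$

Suppose that $|v|\le R$. By (5) and the Gaussian upper bound, $m_s\le C\exp(CR^2-|\xi|^2/C)$, so $m_s$ has negligible mass outside the bulk. In the bulk, use (5), the identity $g_c(u_+)g_c(u_-)=g_c(v)g_c(\xi)$, and a Taylor expansion of $g_{a(z)}$ about $z=x$. This gives

$$m_s=\hat m_s\,\big(1+O(wL^6)\big),\qquad \hat m_s(\xi\mid x,y):=g_{a(x)}(\xi)\big(1+\sqrt s\,\Pi(x,v,\xi)\big),\tag{7}$$

where

$$\Pi=\frac{P_1(x,u_+)+P_1(x,u_-)}{\sqrt2}-P_1(x,v)+\frac{v+\xi}2\cdot\nabla_x\log g_{a(x)}(u_-).$$

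The polynomial $\Pi$ is cubic in $(v,\xi)$. Its drift terms cancel, so it is linear in $Da(x)$.

The next lemma turns a small relative difference of densities into a small displacement.

**Lemma 2.** *Let $r\ge1$ and $\mathcal Q=a(x)^{1/2}[-r,r]^d$. Let $\varphi_0,\varphi_1$ be probability densities, each with mass at most $\tau\le1/2$ outside $\mathcal Q$. Suppose that on $\mathcal Q$ both lie between $g_{a(x)}/2$ and $2g_{a(x)}$, and that $|\varphi_0-\varphi_1|\le\theta g_{a(x)}$ there. Then they have a coupling $(\xi,\xi')$ with*

$$\Pr\big(|\xi-\xi'|>C(\theta+\tau)\big)\le2\tau,$$

*where $C$ does not depend on $x$ or $r$.*

*Proof.* See Appendix B. ∎

## 3. The algorithm

### 3.1. General setting

Let $k$ be a positive probability density, $\varphi$ a real function, and $0<\rho\le1$. Let $T$ be the function $(\varphi/k-1)/\rho$ truncated to $[-\frac12,\frac12]$. The following procedure is denoted by $\mathsf{Draw}(k,\varphi,\rho)$.

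* With probability $1-\rho$, draw from $k$. We call this an *ordinary* draw.
* With probability $\rho$, draw from the density $k(1+T)/Z$, where $Z=\int k(1+T)$. We call this an *exceptional* draw.

An exceptional draw is made by rejection from $k$, with at most three trials on average. The overall density $k^\rho$ always satisfies

$$|k^\rho/k-1|\le2\rho.\tag{8}$$

Suppose that $|\varphi/k-1|\le\rho/2$ on a set $\mathcal B$. On that set $k^\rho-\varphi=\rho k(1+T)(1/Z-1)$. Moreover, $\rho(Z-1)=\int_{\mathcal B}(\varphi-k)+\rho\int_{\mathcal B^c}kT$. Hence

$$|k^\rho-\varphi|\le3\Big(\Big|\int_{\mathcal B}\varphi-1\Big|+2\int_{\mathcal B^c}k\Big)k\quad\text{on }\mathcal B.\tag{9}$$

The ordinary draws will be those of a Brownian motion in a chart $\Psi$. For the normalised increment over a window starting from $x$, and for a midpoint displacement in the notation of Section 2.4, the respective densities are

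$$k^\circ_\Psi(\xi)=|\det D\Psi(x+\sqrt w\xi)|\;g\Big(\frac{\Psi(x+\sqrt w\xi)-\Psi(x)}{\sqrt w}\Big),$$

$$k_\Psi(\xi)=|\det D\Psi(z)|\;g\Big(\frac{2\Psi(z)-\Psi(x)-\Psi(y)}{\sqrt s}\Big).\tag{10}$$

### 3.2. Random charts

To each dyadic $I$ with $w\le|I|\le h$ we attach a polynomial map $\Phi_I$ of degree at most $j$. It makes the diffusion matrix nearly the identity near $x_I:=Y_{I^-}$.

If $j=1$, let $\Phi_I(x)=a(x_I)^{-1/2}x$.

If $j=2$, let $\Gamma$ denote the Christoffel symbols of the metric $a^{-1}$, viewed as a vector-valued bilinear form, and let

$$\Phi_I(x_I+u)=A_I\big(u+\tfrac12\Gamma(x_I)[u,u]\big).$$

For a stage, take $A_I=a(x_I)^{-1/2}$. For a shorter interval, put $A'=D\Phi_{\hat I}(x_I)$ and take $A_I=(A'a(x_I)A'^\top)^{-1/2}A'$, or $A_I=a(x_I)^{-1/2}$ if $A'$ is singular. In every case $A_I^\top A_I=a(x_I)^{-1}$.

For both values of $j$,

$$D\Phi_I(x)^\top D\Phi_I(x)=a(x)^{-1}+O(|x-x_I|^j).\tag{11}$$

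For $j=2$ this follows from the identity $\partial_lG_{ik}=\sum_r(\Gamma^r_{li}G_{rk}+\Gamma^r_{lk}G_{ir})$ for $G=a^{-1}$.

For $w\le|I|<h$, let $\varepsilon_I$ be independent Bernoulli variables with means $p_I$, and put $E_I=(\Phi_I-\Phi_{\hat I})/p_I$. For a window $J$ in the stage $H$, define

$$\Phi^\varepsilon_J=\Phi_H+\sum_{J\subseteq I\subsetneq H}\varepsilon_IE_I=\Phi_J+\sum_{J\subseteq I\subsetneq H}(\varepsilon_I-p_I)E_I.\tag{12}$$

The first expression shows that $\Phi_J^\varepsilon$ rarely changes with $J$. The second shows that it is centred at $\Phi_J$.

We turn these polynomials into charts $\Psi_J$ and $\Psi_J^\varepsilon$ as follows. Write the polynomial as a constant plus $Au+Q(u)$, where $u=x-x_H$ and $Q$ is homogeneous quadratic. Fix a large constant $M_0$. If $|A|,|A^{-1}|,|Q|\le M_0$, replace $Q$ by $\chi Q$. Here $\chi$ is a fixed smooth cutoff, equal to $1$ near $0$ and scaled so that $|D(\chi Q)|\le1/(2M_0)$ for all such $Q$. Otherwise, use the identity map.

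The result is always a diffeomorphism with uniformly bounded derivatives of each order and uniformly bounded inverse derivative. It is therefore a chart if $M$ is large. For $j=1$ it is affine.

### 3.3. The sampling scheme

We first define the law of $Y$ by a full sequence of draws, and then show that only a few of them need to be made. Fix a large integer $K$, and put $\rho_1=w/h$ and $\rho_2=w^{j/2}L^7$.

**Algorithm 1.**

1. *Set $Y_0=x_0$ and draw the $\varepsilon_I$.*
2. *For each window $J$, from left to right, generate $v_J(Y)$ by*
$$\mathsf{Draw}\big(k^\circ_{\Psi^\varepsilon_J},\ f^K_w(x_J,\cdot),\ \rho_1\big).$$
3. *Treat the dyadic intervals $I$ of length $s\le w$ in order of decreasing length. Let $J$ be the window containing $I$. If $s\ge\delta$, generate $\xi_I(Y)$ by*
$$\mathsf{Draw}\big(k_{\Psi^\varepsilon_J},\ k_{\Psi^\varepsilon_J}+\hat m_s-k_{\Psi_J},\ \rho_2\big).$$
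*If $s<\delta$, make an ordinary draw from $k_{\Psi^\varepsilon_J}$.*

**Proposition 1.** *The process $Y$ is the interpolation of a skeleton of type $j$. This skeleton can be generated with expected size and expected number of operations $\tilde O(1/h)$.*

*Proof.* The $\varepsilon_I$, and the coins that select the exceptional draws, are independent with nonrandom success probabilities. Toss them first, and call an interval *marked* if one of its coins succeeds. By (3), the expected number of marks is at most

$$\sum_Ip_I+\rho_1/w+2\rho_2/\delta\lesssim1/h.$$

At each level the marks can be located using geometric random variables, without visiting the unmarked intervals.

Let $\mathcal T$ consist of the multiples of $h$, the exceptional midpoints, and the endpoints of all dyadic intervals of length at most $h$ that contain a marked interval. Each mark contributes $O(L)$ points.

Consider two consecutive points of $\mathcal T\cap w\mathbb Z$. By the first expression in (12), all windows between them use the same chart $\Psi$, and this chart depends only on values already generated on $\mathcal T$. The gap is either one window with an exceptional step, or a run of ordinary steps. In the latter case $\Psi(Y)$ has independent $N(0,w\,\mathrm{Id})$ increments, and a single Gaussian draw crosses the gap.

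Every remaining point of $\mathcal T$ is the midpoint of a dyadic interval whose endpoints are in $\mathcal T$. Its law involves only values on $\mathcal T$. In particular, for an exceptional midpoint, the left endpoints that determine $\Psi_J$ belong to $\mathcal T$. These points can therefore be generated from coarse to fine.

All omitted draws are ordinary. They affect the values on $\mathcal T$ only through the Gaussian sums already drawn. By Lévy's construction, given the coins and the values on $\mathcal T$, the pieces of $Y$ are independent standard Brownian bridges in their charts. For $j=1$ the charts are affine, so the skeleton is of type 1. Sorting, computing the charts and making the draws cost $\tilde O(1)$ expected operations per point. ∎

## 4. Accuracy of the algorithm

### 4.1. Local estimates

Call the values generated so far *regular* if $|v_I|\le R$ for every dyadic interval of length at most $h$ whose endpoints have been generated.

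**Lemma 3.** *Suppose that the values generated before a draw in the window $J$ are regular. For every value of $\varepsilon$, the densities on the left below have negligible mass outside the bulk, and in the bulk*

$$k^\circ_{\Psi_J^\varepsilon}=g_{a(x_J)}\big(1+\tilde O(\beta+\sqrt w)\big),\tag{13}$$

$$k_{\Psi_J}=\hat m_s\big(1+O(w^{j/2}L^6)\big),\tag{14}$$

$$k_{\Psi_J^\varepsilon}=k_{\Psi_J}\Big(1+\sum_{J\subseteq I\subsetneq H}(\varepsilon_I-p_I)\ell_I+\tilde O(\beta^2)\Big).\tag{15}$$

*The functions $\ell_I$ do not depend on $\varepsilon$, and $\ell_I\lesssim\beta_I$.*

*Proof.* The charts are uniformly bi-Lipschitz. A draw from any of these densities therefore has norm at most $C(R+|\zeta|)$, with $\zeta$ standard Gaussian. This gives the tail bound.

By regularity and dyadic chaining, the points at which the charts are evaluated, for $\xi$ in the bulk, lie in a ball $\mathcal N$ of radius $CR\sqrt w$ about $x_J$. For $J\subseteq I\subsetneq H$, this ball and $x_{\hat I}$ are within $CR\sqrt{|I|}$ of $x_I$. We claim that

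$$DE_I\lesssim\beta_I\ \text{ on }\mathcal N,\qquad D^2E_I\lesssim h/\sqrt w\le q.\tag{16}$$

For $j=1$ this follows from the Lipschitz continuity of $a^{-1/2}$. For $j=2$, (11) applied to $\hat I$ gives $A_I-D\Phi_{\hat I}(x_I)\lesssim|I|$. It follows that

$$D^2(\Phi_I-\Phi_{\hat I})=A_I\Gamma(x_I)-A_{\hat I}\Gamma(x_{\hat I})\lesssim\sqrt{|I|},$$

and hence that $D(\Phi_I-\Phi_{\hat I})\lesssim|I|$ on $\mathcal N$. Dividing by $p_I$ gives (16).

By (16), the nonconstant coefficients of $\Phi_J$ and $\Phi^\varepsilon_J$ at $x_H$ differ from those of $\Phi_H$ by $o(1)$. For large $M_0$ and small $q$, the charts therefore coincide with the polynomials on $\mathcal N$. Estimate (13) now follows from (11), (12) and (16).

Adding a map $E$ to $\Psi_J$ in (10) changes the Jacobian matrix by $DE(z)$, and the argument of $g$ by $(2E(z)-E(x)-E(y))/\sqrt s$. Both changes are linear in $E$ and are $\tilde O(\sup_{\mathcal N}|DE|)$. Taylor's formula, (12) and (16) give (15).

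For $j=1$ we have $k_{\Psi_J}=g_{a(x_J)}$, and (14) follows from the definition of $\hat m_s$. For $j=2$, apply (7) to the diffusion $\Psi_J(X)$, with the chart held fixed. It satisfies (A1)–(A2) with uniform bounds. By (11), its diffusion matrix $\tilde a$ satisfies $\tilde a-\mathrm{Id}=O(wR^2)$ and $D\tilde a=O(\sqrt wR)$ on $\Psi_J(\mathcal N)$. Since $\Pi$ is linear in $D\tilde a$, its midpoint density is $g\,(1+O(wL^6))$ in the bulk. Changing variables back gives $m_s=k_{\Psi_J}(1+O(wL^6))$, and (7) gives (14). ∎

### 4.2. The values at the ends of the windows

Suppose that the past is regular in step 2. By (4) and (13), the ratio of $f_w^K$ to $k^\circ_{\Psi^\varepsilon_J}$ differs from $1$ by at most $\rho_1/2$ in the bulk. By (9) and Lemma 1, the law of the draw is within $\tilde O(w^{(K+1)/2})$ of $f_w(x_J,\cdot)$ in total variation, whatever the value of $\varepsilon$.

Define an ideal process $Y^*$ by replacing step 2 with an exact sample of $X$ at the multiples of $w$, *independent of $\varepsilon$*, and keeping step 3. The exact sample is regular w.o.p., by (6). Coupling the $1/w$ steps successively gives

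$$d_{\mathrm{TV}}(\operatorname{law}Y,\operatorname{law}Y^*)\lesssim w^{(K-1)/2}.\tag{17}$$

List the dyadic intervals with lengths in $(\eta^2,w]$ as $I_1,I_2,\dots$, in the order of step 3, and put $s_i=|I_i|$ and $\xi_i=\xi_{I_i}(Y^*)$.

All the values of $Y^*$ generated along this list are regular w.o.p. Indeed, in the chart of its window, each midpoint displacement has conditional density at most $3g$, by (8). For any fixed $c>0$, all these displacements, and all normalised window increments, are therefore at most $cR$ w.o.p. The recursion $v\mapsto(v\pm\xi)/\sqrt2$ then keeps all normalised increments in these charts below $3cR$. It remains to take $c$ small in terms of the Lipschitz constant of the inverse charts.

### 4.3. How much the path reveals about the charts

Let $\mathcal G_i$ be generated by the values of $Y^*$ at the multiples of $w$ and by $\xi_1,\dots,\xi_i$. The coins are not included. Let $k_i^\varepsilon$ be the density of $\xi_i$ given $\mathcal G_{i-1}$ and $\varepsilon$.

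**Proposition 2.** *W.o.p., for all $i$ and all dyadic $I$ with $w\le|I|<h$,*

$$\mathrm E[\varepsilon_I-p_I\mid\mathcal G_{i-1}]\lesssim\beta_I\sqrt{|I|/s_i}.\tag{18}$$

*Proof.* Fix $I$. Let $\mathcal H_l$ be generated by $\mathcal G_l$ and all $\varepsilon_{I'}$ with $I'\ne I$. Then $\pi_l=\Pr(\varepsilon_I=1\mid\mathcal H_l)$ is a martingale. By the independence built into $Y^*$, $\pi_0=p_I$.

By Bayes' formula, step $l$ changes the log-odds of $\pi$ by the logarithm of the ratio of the two values of $k_l^\varepsilon(\xi_l)$ obtained with $\varepsilon_I=1$ and $\varepsilon_I=0$. This change is zero unless $I_l\subseteq I$. If $I_l\subseteq I$, then (8), (15) and (4) show that w.o.p. it is

$$\tilde O(\beta_I+\beta^2+\rho_2)=\tilde O(\beta_I).$$

The logistic function is Lipschitz. Hence the increments $d_l=\pi_l-\pi_{l-1}$ satisfy $|d_l|\le\Delta:=L^C\beta_I$ w.o.p., and $|d_l|\le1$ always. At most $N=2|I|/s_i$ of the intervals preceding $I_i$ lie in $I$.

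Replace each $d_l$ by $d_l\mathbf 1\{|d_l|\le\Delta\}$ minus its conditional mean given $\mathcal H_{l-1}$. This changes the sum by a negligible amount in $L^1$. Azuma's inequality for the modified martingale shows that

$$\mathrm E\big(|\pi_{i-1}-p_I|-2\Delta L\sqrt N\big)^+$$

is negligible. By Jensen's inequality, the same holds with $\pi_{i-1}$ replaced by $\mathrm E[\pi_{i-1}\mid\mathcal G_{i-1}]=\mathrm E[\varepsilon_I\mid\mathcal G_{i-1}]$. Markov's inequality gives (18). ∎

### 4.4. Proof of Theorem 1

Fix $i$, write $s=s_i$, and let $J$ be the window containing $I_i$. Let $x,y$ be the values of $Y^*$ at the ends of $I_i$. If the past is regular then, for every $\varepsilon$, in the bulk,

$$k_i^\varepsilon=\hat m_s+k_{\Psi^\varepsilon_J}-k_{\Psi_J}+\tilde O(\eta/\sqrt s)\,g_{a(x)}.\tag{19}$$

To see this, suppose first that $s\ge\delta$. By (14) and (15), the condition for (9) holds with $\rho=\rho_2$. By (7), the target function has integral $1+\tilde O(w)$ over the bulk. Since $w\le\eta/\sqrt s$ by (4), we obtain (19). If $s<\delta$, then $k_i^\varepsilon=k_{\Psi_J^\varepsilon}$, and (19) follows from (14) because $w^{j/2}\le\eta/\sqrt s$ by (3).

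The density of $\xi_i$ given $\mathcal G_{i-1}$ alone is $\bar k_i=\mathrm E[k_i^\varepsilon\mid\mathcal G_{i-1}]$. Substitute (15) in (19) and average over $\varepsilon$. The functions $\ell_I$ are $\mathcal G_{i-1}$-measurable. So, when (18) holds,

$$\frac{\bar k_i-\hat m_s}{g_{a(x)}}\lesssim\sum_{J\subseteq I\subsetneq H}\beta_I^2\sqrt{\frac{|I|}s}+\beta^2+\frac\eta{\sqrt s}\lesssim\frac\eta{\sqrt s}\tag{20}$$

in the bulk, by the first inequality in (3).

We now construct $X$ and $Y^*$ together. Give them the same values at the multiples of $w$, and generate their midpoints in the order $I_1,I_2,\dots$. At step $i$ we must couple $\bar k_i$ with $m_s(\cdot\mid x',y')$, where $x',y'$ are the values of $X$ at the ends of $I_i$. Any measurable choice of these couplings gives both processes their correct laws. For $X$ this is the Markov property.

Suppose that both pasts are regular, that (18) holds at step $i$, and that the paths differ by at most $w$ at the points constructed so far. Their normalised increments over $I_i$ then differ by at most $2w/\sqrt s$. By (7), in the bulk,

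$$m_s(\cdot\mid x',y')-\hat m_s(\cdot\mid x,y)\lesssim w\,g_{a(x)}\le(\eta/\sqrt s)\,g_{a(x)}.$$

Both $\bar k_i$ and $m_s(\cdot\mid x',y')$ equal $(1+o(1))g_{a(x)}$ in the bulk and have negligible mass outside it. By (20) and Lemma 2, we can couple the two displacements to within $\tilde O(\eta/\sqrt s)$, except with negligible conditional probability. If any of the suppositions fails, we use the independent coupling.

A midpoint is the average of the endpoints plus $\sqrt s\,\xi/2$. Each level therefore increases the largest discrepancy by $\tilde O(\eta)$. There are $O(L)$ levels, and $\eta\le qw$. By induction, w.o.p. the discrepancy never exceeds $w$, and it is $\tilde O(\eta)$ at all multiples of $\eta^2$.

Complete both paths according to their conditional laws. On each dyadic interval of length $\eta^2$, both oscillate by $\tilde O(\eta)$ w.o.p. For $X$ this is (6). For $Y^*$ it holds because the piece is a Brownian bridge in a chart, with regular endpoints. Thus $\|X-Y^*\|\lesssim\eta$ w.o.p., and $Y^*_1=X_1$.

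Use (17) to pass from $Y^*$ to $Y$. Taking $K$ large makes the probability of failure smaller than any prescribed power of $q$. In its charts, $Y$ is built from $O(1/\delta)$ draws with conditional density at most $3g$ and $O(1/\delta)$ Brownian bridges. Hence $(\mathrm E\|Y\|^2)^{1/2}\le C/\delta$, whatever $K$. For large $K$, the Cauchy–Schwarz inequality then gives $\mathrm E\|X-Y\|\lesssim\eta$.

Finally, choose the smallest $q$ for which the bound in Proposition 1 is at most $n$. Then $h\lesssim1/n$, so $\eta=h^{\gamma_j}\lesssim n^{-\gamma_j}$. ∎

## 5. Lower bounds

### 5.1. Quadratic variation at a given scale

Fix a dyadic length $s\in[w^2,w]$. Given $X$ at the multiples of $s$, the displacements $\xi_I(X)$ with $|I|=s$ are independent, with densities $m_s$. By (6) and (7), w.o.p. the matrix $\xi_I\xi_I^\top$, truncated to the bulk, has conditional mean $a(X_{I^-})+\tilde O(\sqrt s)$.

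Take any $N$ of these intervals, and weights $u_I$ determined by the values of $X$ at the multiples of $s$. Since $N\sqrt s\le\sqrt N$, Hoeffding's inequality gives, w.o.p.,

$$\sum_Iu_I\big(\xi_I(X)\xi_I(X)^\top-a(X_{I^-})\big)\lesssim\sqrt N\max_I|u_I|.\tag{21}$$

Call an interval *free* if its interior contains no time of the skeleton. Given $\mathcal S$ and the values of $Y$ at the multiples of $s$, the pieces of $Y$ on the free dyadic intervals of length $s$ are independent bridges.

Every concentration estimate below concerns either $X$ alone or $(\mathcal S,Y)$ alone, and is uniform in the law of $\mathcal S$. These estimates therefore hold simultaneously under any coupling.

### 5.2. Proof of Theorem 2(i)

Use the scales for $j=1$. Choose a unit vector $e$ such that $\alpha(x)=e\cdot a(x)e$ is not constant. Put

$$\kappa=\nabla\alpha\cdot a\nabla\alpha,\qquad\Theta=\int_0^1\kappa(X_t)\,\mathrm dt.$$

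An elliptic diffusion visits each nonempty open set with positive probability, so $\Pr(\Theta>0)>0$.

*The test statistic.* Write $z_I=e\cdot\xi_I$. In this proof, *blocks* are dyadic intervals of length $2w$, and *cells* are dyadic intervals of length $\delta$. For a cell $I$ in a block $B$, let

$$\theta_I(\omega)=\pm\big(\alpha(\omega(B^\circ))-\alpha(\omega(B^-))\big),$$

with the minus sign in the first half of $B$ and the plus sign in the second. The weights sum to zero over each block. Define

$$U(\omega)=\sum_{\text{cells }I}\delta\,\theta_I(\omega)\,z_I(\omega)^2.$$

This statistic measures how the local variance responds to a movement of the path.

*Its value for the diffusion.* By (6), $\theta_I(X)\lesssim\sqrt w$ w.o.p. By (21), replacing $z_I(X)^2$ by $\alpha(X_{I^-})$ changes $U(X)$ by $\tilde O(\sqrt{w\delta})=o(w)$. After this replacement, the block starting at time $t$ contributes

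$$\big(\alpha(X_{t+w})-\alpha(X_t)\big)\int_0^w\big(\alpha(X_{t+w+u})-\alpha(X_{t+u})\big)\,\mathrm du,$$

up to an error $O(w^{3/2}\sqrt\delta)=o(w^2)$ in $L^2$. For $u\le2w$, Itô's formula gives

$$\alpha(X_{t+u})-\alpha(X_t)=\nabla\alpha(X_t)\cdot\sigma(X_t)(W_{t+u}-W_t)+O_{L^4}(w).$$

The contribution is therefore $w^2\chi_B+o_{L^2}(w^2)$. Here $\chi_B$ is known at time $B^+$, has bounded second moment, and has conditional mean

$$\kappa(X_t)\int_0^1(1-u)\,\mathrm du=\kappa(X_t)/2$$

given the past at time $t$. There are $1/(2w)$ blocks, and the conditionally centred $\chi_B$ are orthogonal. Hence

$$U(X)/w\longrightarrow\Theta/4\quad\text{in probability}.\tag{22}$$

*Its value for a skeleton.* For a free interval $I$, let $c_I=e\cdot c_ie$, where $c_i$ is the matrix of the bridge containing $I$. For free dyadic intervals of a given length $s$, the $z_I(Y)$ are conditionally independent $N(0,c_I)$ variables. For weights determined by $\mathcal S$ and the values of $Y$ at the multiples of $s$, Bernstein's inequality gives, w.o.p.,

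$$\Big|\sum_{I\text{ free}}u_I\big(z_I(Y)^2-c_I\big)\Big|\le L^3\Big(\sum_{I\text{ free}}u_I^2c_I^2\Big)^{1/2}.\tag{23}$$

Let $\tau\in(0,1)$, to be chosen later. No implied constant will depend on $\tau$. We work on the event

$$|\mathcal S|\le\tau q^{-5},\qquad\|X-Y\|\le\tau q^7,\tag{24}$$

and discard events of negligible probability.

For dyadic $I$ with $|I|\ge q^{10}$ we have $|z_I(X)-z_I(Y)|\le4\tau q^7/\sqrt{|I|}$, so both quantities are $\tilde O(1)$. Also $\theta_I(X)-\theta_I(Y)=O(\tau q^7)$. Therefore

$$U(X)-U(Y)\lesssim\tau q^7\big(1+\sqrt{w/\delta}\big)\lesssim\tau w.\tag{25}$$

Next we use the finer scale $s=q^{10}$ to constrain the covariances. Let $A$ be a free interval that is a union of cells and lies in one half of a block $B$. It consists of $N$ dyadic intervals of length $s$, where $q^{-2}\le N\le q^{-4}$. Apply (21) and (23) with weight one on these intervals, simultaneously for all such $A$.

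Since $L^3/\sqrt N\le1/2$, (23) first gives $c_A\le2\max z_I(Y)^2\lesssim1$. Now compare $\sum_{I\subseteq A}s\,z_I^2$ for the two paths. We obtain

$$|A|\,\big(c_A-\alpha(X_{B^-})\big)\lesssim\sqrt{ws}+\frac{wq^7}{\sqrt s}+w^{3/2}\lesssim q^8=\delta.\tag{26}$$

The three terms come from the fluctuations in (21) and (23), the distance between the paths, and the oscillation of $\alpha(X)$ over $B$.

Return to the scale $\delta$. By (23), replacing $z_I(Y)^2$ by $c_I$ in every free cell changes $U(Y)$ by $\tilde O(\sqrt{w\delta})$. After this replacement, a free block contributes zero.

Consider a block $B$ with $k\ge1$ skeleton times in its interior. Since its weights sum to zero, we may subtract $\alpha(X_{B^-})$ from each $c_I$ or $z_I(Y)^2$. At most $k$ of its cells are not free, and each contributes $\tilde O(\delta\sqrt w)$. The other cells form at most $k+2$ intervals of the kind covered by (26), and each of these also contributes $\tilde O(\delta\sqrt w)$. Summing over the blocks,

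$$U(Y)\lesssim\sqrt{w\delta}+|\mathcal S|\,\delta\sqrt w\le(q+\tau)w.\tag{27}$$

*Conclusion.* By (25) and (27), $|U(X)|/w\le L^{C_0}(q+\tau)$ on (24), for some constant $C_0$. Choose $\tau=L^{-C_0-1}$. By (22), the probability of (24) is at most $\Pr(\Theta=0)+o(1)$, uniformly over skeletons and couplings.

Given $n$, choose the largest small $q$ with $\tau q^{-5}\ge n$. Then $\tau q^7\ge n^{-7/5}(\log n)^{-C}$, and the result follows. ∎

### 5.3. Proof of Theorem 2(ii)

Suppose that the times are deterministic and that $|\mathcal S|\le n$. Choose the largest $q$ for which $w=q^6$ satisfies $nw\le1/L$. Replace $\delta$ by the largest dyadic length not exceeding $wL^{-C_1}$, where $C_1$ is a large constant. Define $U$ as before, but sum only over the free blocks.

The omitted blocks are deterministic and have total length at most $2/L$. If $C_1$ is large, each error $\tilde O(\sqrt{w\delta})$ is still $o(w)$. Thus (22) remains valid.

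Suppose that $\|X-Y\|\le\delta$. As in (25), $U(X)-U(Y)\lesssim\sqrt{w\delta}$. Each block contains at least $4L^6$ cells, so (23) with unit weights gives $c_B\lesssim1$ for every free block. The weights $\theta_I$ sum to zero over each block, so (23) also gives $U(Y)\lesssim\sqrt{w\delta}$.

Hence $U(X)=o(w)$, outside a negligible event. By (22), $\Pr(\|X-Y\|\le\delta)\le\Pr(\Theta=0)+o(1)$. Since $\delta\ge n^{-1}(\log n)^{-C}$, this proves (ii). ∎

### 5.4. Proof of Theorem 2(iii)

Use the scales for $j=2$. Choose a closed ball $\mathcal B$ on which the curvature tensor of $a^{-1}$ does not vanish. Let $\mathcal E$ be the event that $X$ stays in the concentric ball of half the radius during $[\frac12,1]$. By the support theorem, $\Pr(\mathcal E)>0$.

Let $s$ be the largest dyadic length not exceeding $h^3L^{-C_1}$, where $C_1$ is a large constant. Then $s\in[w^2,w]$. We show that the event

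$$\mathcal E\cap\{|\mathcal S|\le1/(hL)\}\cap\{\|X-Y\|\le s/\sqrt h\}\tag{28}$$

has probability $o(1)$, uniformly over skeletons and couplings. Since $s/\sqrt h\ge h^{5/2}L^{-C_1}/2$, the theorem then follows by choosing the largest $q$ with $1/(hL)\ge n$.

For a free stage $H$ with chart $\Psi$, put $c=(D\Psi^\top D\Psi)^{-1}$ and

$$V_H=\sup_{t\in H}\Big|\int_{H^-}^t(a-c)(Y_u)\,\mathrm du\Big|.$$

*Closeness of the paths makes every $V_H$ small.* Work on (28), outside negligible events. By (6), both paths oscillate by $\tilde O(\sqrt s)$ on intervals of length $s$. For dyadic $I\subseteq H$ of length $s$, Taylor's formula gives

$$\xi_I(Y)=D\Psi(Y_{I^-})^{-1}\xi_I(\Psi(Y))+\tilde O(\sqrt s).$$

Given $\mathcal S$ and the values of $Y$ at the multiples of $s$, the $\xi_I(\Psi(Y))$ are independent standard Gaussian vectors. By Bernstein's inequality, over any initial run of these intervals in $H$, the sum $\sum s\,\xi_I(Y)\xi_I(Y)^\top$ equals the corresponding integral of $c(Y)$ up to $\tilde O(\sqrt{hs})$.

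By (21), the same sum for $X$ equals the integral of $a(X)$, and hence that of $a(Y)$, up to $\tilde O(\sqrt{hs})$. The two sums differ by $\tilde O(h\|X-Y\|/\sqrt s)=\tilde O(\sqrt{hs})$. An incomplete final interval contributes $O(s)$ to the integral. Hence, for large $C_1$,

$$V_H\lesssim\sqrt{hs},\quad\text{and so}\quad V_H=o(h^2),\quad\text{uniformly over the free stages}.\tag{29}$$

*Curvature makes some $V_H$ large.* Call a stage *eligible* if it is free, $Y_{H^-}\in\mathcal B$, and $|Y_{H^+}-Y_{H^-}|\le2\sqrt h$. Condition on $\mathcal S$ and on the values of $Y$ at the multiples of $h$. This determines the eligible stages, and the pieces on them are independent. On such a stage,

$$\Psi(Y_{H^-+hu})=\Psi(Y_{H^-})+\sqrt h\,Z_u,\qquad0\le u\le1,$$

where $Z$ is a standard Brownian bridge from $0$ to a point $v$ with $|v|\le2M$.

The metric $c^{-1}$ is the pullback of the Euclidean metric, so it is flat. Curvature is a smooth function of a metric and its first two derivatives, and here these range over a compact set of nondegenerate jets. The second-order Taylor polynomial of $a-c$ at any point of $\mathcal B$ therefore has coefficient norm bounded away from zero. The same holds for $G=(a-c)\circ\Psi^{-1}$, which has bounded third derivatives. Thus

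$$G\big(\Psi(Y_{H^-})+\sqrt h\,z\big)=hP(z)+O(h^{3/2}|z|^3),$$

where $P$ is a matrix polynomial of degree at most two with coefficient norm $|P|\ge c_0>0$.

For $P\ne0$, the variable $\sup_{t\le1}|\int_0^tP(Z_u)\,\mathrm du|$ is almost surely positive, since $Z_{1/2}$ has a density. If we write $Z_u=uv+Z^0_u$, with $Z^0$ a bridge from $0$ to $0$, this variable is continuous in $(P,v)$. By compactness of $\{|P|=1,\ |v|\le2M\}$, it exceeds $c_1|P|$ with probability at least $3/4$, for some $c_1>0$ independent of $(P,v)$.

Consequently, for some $c_2>0$ and small $q$, each eligible stage has $V_H\ge c_2h^2$ with conditional probability at least $1/2$. The probability that there are at least $L$ eligible stages, all with $V_H<c_2h^2$, is therefore at most $2^{-L}$.

By Lemma 1, each stage satisfies $|X_{H^+}-X_{H^-}|\le\sqrt h$ with conditional probability bounded below, given the past of $X$. By Azuma's inequality, w.o.p. a fixed positive proportion of the stages in $[\frac12,1]$ do so. On (28), all but at most $1/(hL)$ of these are eligible, so there are more than $L$ eligible stages. Together with (29), this shows that (28) has probability $o(1)$. ∎

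## 6. Conclusions

For smooth, uniformly elliptic diffusions with a nonconstant diffusion matrix, $n$ Brownian bridges can achieve a pathwise error of $n^{-7/5}$ and no better, up to logarithms. Random times are necessary to exceed order one. When the metric is curved, uniformly regular local changes of variables improve the optimal error to $n^{-5/2}$, but they cannot restore the exactness available to Casella and Roberts in dimension one.

The lower bounds concern the approximation of the whole path law by the skeletons of Section 2.1. They do not exclude faster or unbiased methods for one prescribed functional. The exact logarithmic factors remain open, as do degenerate diffusion matrices and charts without uniform bounds. We have not optimised the constants or tested the algorithm numerically.

## Appendix A. Small-time expansion (proof of Lemma 1)

Fix $x$, and let $\mathcal L^*$ be the forward operator of (1). For $u(t,y)=t^{-d/2}F(t,\xi)$, with $y=x+\sqrt t\,\xi$,

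$$t^{1+d/2}(\partial_t-\mathcal L^*)u=t\partial_tF-\tfrac12\operatorname{div}(\xi F)-\tfrac12\sum_{i,l}\partial_i\partial_l\big(a_{il}(x+\sqrt t\xi)F\big)+\sqrt t\operatorname{div}\big(\mu(x+\sqrt t\xi)F\big),$$

where the spatial derivatives on the right are in $\xi$. Take $F=f_t^K$ and expand the coefficients by Taylor's formula. The term of order $t^0$ vanishes. For $1\le k\le K$, the term of order $t^{k/2}$ vanishes if

$$\tfrac12\big(k+\xi\cdot\nabla-a(x):D^2\big)P_k=Q_k,$$

where $Q_k$ is a polynomial of degree at most $3k$ determined by $P_0,\dots,P_{k-1}$. The operator on the left is triangular in the monomial basis, with positive diagonal. This determines $P_k$, with the stated regularity.

The polynomial $Q_1$ is $\mu\cdot a^{-1}\xi$ plus a term linear in $Da$. For $k=1$ the operator fixes linear forms, which gives the stated form of $P_1$.

The remaining terms are bounded by $t^{(K+1)/2}$ times a polynomial in $|\xi|$ times $g_{a(x)}$. Hence

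$$\sup_y|(\partial_t-\mathcal L^*)u|\le Ct^{(K-1-d)/2}.$$

Also $u(t,\cdot)$ converges to the point mass at $x$ as $t\to0$.

Suppose that $K\ge d$. For $\phi\in C_c^\infty$, let $\phi_r(y)=\mathrm E_y\phi(X_{t-r})$. The Gaussian upper bound gives $\int|\phi_r|\le C\int|\phi|$. By the backward equation,

$$\Big|\int u(t,y)\phi(y)\,\mathrm dy-\mathrm E_x\phi(X_t)\Big|=\Big|\int_0^t\!\!\int\phi_r\,(\partial_r-\mathcal L^*)u\,\mathrm dy\,\mathrm dr\Big|\le Ct^{(K+1-d)/2}\int|\phi|.$$

By duality and continuity of the densities, this is the required bound after rescaling. For $K<d$, discard the higher-order terms. ∎

## Appendix B. Coupling nearby densities (proof of Lemma 2)

After a linear change of variables, $a(x)=\mathrm{Id}$. Conditioning on $\mathcal Q$ changes each law by at most $\tau$ in total variation. It therefore suffices to couple the conditioned densities $\psi_0,\psi_1$ within distance $C(\theta+\tau)$ almost surely.

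Let $\mathsf g(\xi)=\prod_l\mathsf g_1(\xi_l)$ be the standard Gaussian density conditioned on $\mathcal Q$. Then $\psi_0,\psi_1\ge c\,\mathsf g$, and $\psi_0-\psi_1=u\,\mathsf g$ with $\sup|u|\le C(\theta+\tau)$. Let $u_l$ be the conditional mean of $u$ under $\mathsf g$ given $\xi_1,\dots,\xi_l$, so that $u_0=0$ and $u_d=u$. On $\mathcal Q$, define

$$V_l(\xi)=\frac{\mathsf g(\xi)}{\mathsf g_1(\xi_l)}\int_{-r}^{\xi_l}(u_l-u_{l-1})(\xi_1,\dots,\xi_{l-1},z)\,\mathsf g_1(z)\,\mathrm dz,$$

and set $V=0$ elsewhere. The integral vanishes at $\xi_l=\pm r$. Hence $\operatorname{div}V=\psi_0-\psi_1$ on $\mathbb R^d$ in the sense of distributions. Integrating from the nearer endpoint, and using $\int_{|z|}^r\mathsf g_1\le C\mathsf g_1(z)$, gives $|V|\le C(\theta+\tau)\,\mathsf g$.

The densities $\psi_t=(1-t)\psi_0+t\psi_1$ thus solve the continuity equation with velocity $V/\psi_t$, which is bounded by $C(\theta+\tau)$. The superposition principle states that a weakly continuous probability solution of the continuity equation with bounded Borel velocity is the family of marginals of a random integral curve of that velocity (Ambrosio *et al.* (2008, Theorem 8.2.1)). The endpoints of this curve form the required coupling. ∎
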